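\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Byzantine Worker Brings Back the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the cost function is curved in few directions, stochastic gradient descent (SGD) converges at a rate independent of the dimension $d$, even if every coordinate of the gradient is noisy. This is a standard explanation of why very large models can be trained with noisy gradients. We ask whether the property survives when $f$ of the $n$ workers are Byzantine. Existing guarantees are linear in $d$, and no known lower bound excludes a dimension-free one.

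We first show that it does not survive a single Byzantine worker. On a convex problem of rank one, that worker prevents \emph{every} gradient-based protocol from reducing the expected excess cost by more than ten percent, for a number of rounds of order $\sqrt d$. We then give a protocol that needs only about $\sqrt d$ rounds whenever $n>2f$. For $f\le n/3$ and large $d$, the two bounds match in all parameters up to logarithms. Reaching excess cost $\delta$ from distance $R$, with noise $\sigma$ per coordinate, takes $\widetilde\Theta\big(\frac{\sigma^2R^2}{\delta^2}\cdot\frac fn\sqrt{d/n}\big)$ rounds.
\end{abstract}

\section{Introduction}

Models with billions of parameters are trained in far fewer steps than worst-case theory predicts. One reason is that their cost functions are flat in most directions. Noise in a flat direction moves the parameter vector but leaves the cost unchanged. SGD benefits from this without knowing which directions are flat, and its rate is then independent of the dimension $d$. The success of private fine-tuning, where Gaussian noise is added to every coordinate of every gradient, has been explained in this way~\cite{song,li}.

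Such models are trained by many workers, some of which may be Byzantine. Blanchard, El Mhamdi, Guerraoui and Stainer~\cite{krum} asked how well SGD can be protected when neither the dimension nor the domain is restricted. They observed that one worker controls any linear combination of the proposed vectors, and they introduced a non-linear rule, Krum. Its guarantee requires the gradient to dominate $\sqrt d\,\sigma$, where $\sigma$ is the noise per coordinate. This calls for mini-batches of size proportional to $d$.

Later algorithms use history~\cite{aal,khj,shi} or spectral filters~\cite{suxu,smea,caf}, and some are optimal for general cost functions. Their bounds remain proportional to the total variance $d\sigma^2$. On the problems where SGD is dimension-free, there is thus a gap of order $d$ between what is known with and without faults.

The question we address is how much of this gap is caused by the Byzantine workers themselves.

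\paragraph{Contributions.}
We first show that, in high dimension, the impossibility result for linear rules extends to all protocols. The server may be randomized, know the identities of the workers, remember everything, and send different points to different workers. One fixed Byzantine worker still cancels its expected progress for a number of rounds of order $\sqrt d$ (Proposition~\ref{prop:attack}). This holds for every convex, differentiable, Lipschitz function of one hidden linear form. The attack knows neither the code of the server nor the future samples.

The idea is to follow $n$ executions at once, a different worker being Byzantine in each. Along the hidden direction, the Byzantine worker sends minus the sum of what it would have sent in the $n-1$ other executions. We show that the server sees essentially the same transcript in all of them, while its $n$ amounts of progress add up to exactly zero.

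We then propose a protocol, \emph{Audit}, which matches this bound (Proposition~\ref{prop:audit}). Each worker produces a candidate solution. The server averages the candidates, and uses fresh gradients to find those that spoil the average. To our knowledge, this is the first guarantee of this kind that is sublinear in $d$. Together, the two results determine the optimal number of rounds for convex costs in large dimension (Proposition~\ref{prop:tight}):
\[
\widetilde\Theta\Big(\frac{\sigma^2R^2}{\delta^2}\cdot\frac fn\sqrt{\frac dn}\Big).
\]

The bound concerns the expected cost. A server that trusts one random worker is dimension-free, but fails with probability $f/n$. We show that, with one Byzantine worker, this gamble is nearly the best dimension-free protocol. Finding a stationary point of a non-convex cost takes $O(1)$ rounds as $d$ grows if the failure probability may exceed $1/n$, and $\Theta(\sqrt d)$ rounds if it must be below $0.8/n$ (Proposition~\ref{prop:nonconvex}).

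\paragraph{Paper Organization.}
Section~\ref{sec:model} gives the model and recalls why SGD is dimension-free. Section~\ref{sec:attack} presents the attack, and Section~\ref{sec:audit} the Audit protocol. Section~\ref{sec:tight} derives the tight bounds. Section~\ref{sec:conclusion} discusses related work and open problems.

\section{Model}\label{sec:model}

A reliable server wants to minimize a differentiable function $Q:\R^d\to\R$ with the help of $n$ workers. A \emph{protocol} makes a sequence of queries, and then outputs a point $\hat x$. A query consists of a worker and a point $x$. Queries and output are arbitrary measurable functions of the previous answers and of the coins of the server. A correct worker answers $\nabla Q(x)+W$, where the noise $W$ comes from a fresh sample and its law may depend on $x$.

The protocol \emph{uses $T$ rounds} if it queries each worker at most $T$ times. This covers mini-batches, worker momentum and local steps, since the server can emulate them. As in~\cite{krum}, gradient estimates are the only information available about $Q$.

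At most $f$ workers are Byzantine. They are fixed before the execution and may collude. They know $Q$, the current query, and the previous queries and answers. The queries of one synchronous round are ordered arbitrarily, so they may see vectors of the current round, as they do in~\cite{krum}.

We make two assumptions.
\begin{itemize}
\item[(C)] There is a positive semidefinite matrix $H$, unknown to the server, with $\tr H\le L$ and
\[
Q(y)\le Q(x)+\ip{\nabla Q(x)}{y-x}+\tfrac12\ip{y-x}{H(y-x)}\quad\text{for all }x,y.
\]
\item[(N)] $\E\exp\ip vW\le\exp(\sigma^2\|v\|^2/2)$ for all $v$ such that $b\|v\|\le1$.
\end{itemize}
Assumption (C) bounds the total curvature. Assumption (N) implies $\E W=0$ and $\E WW^\top\preceq\sigma^2I$. The noise $\mathcal N(0,\sigma^2I)$ satisfies it with $b=0$, and $b>0$ allows exponential tails.

In the \emph{convex problem}, $Q$ is also convex, with a minimizer $x^*$ of norm at most $R$ and minimum $Q^*$. The goal is $\E Q(\hat x)-Q^*\le\delta$. We write
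\[
K=LR^2/\delta\ge1,\qquad \mu=\sigma^2R^2/\delta^2 .
\]
Matrix norms are operator norms, and $c,C$ denote positive absolute constants. The notations $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $d$ and the other parameters.

The next lemma is a version of the dimension-free analyses of~\cite{song,li}. It compares the iterate with a minimizer that is displaced by the same noise.

\begin{lemma}\label{lem:sgd}
In the convex problem, let $x_0=0$ and $x_{t+1}=x_t-\gamma(\nabla Q(x_t)+W_t)$, with $\gamma\le1/(2L)$. Let $M_t=-\gamma\sum_{s<t}W_s$. Let $y$, $\bar M$ and $\eta$ be the averages over $0\le t<T$ of $x_t$, $M_t$ and $\ip{M_t}{HM_t}$. Then
\[
Q(y)-Q^*\le\frac{R^2}{\gamma T}+\eta,\qquad \|y-\bar M\|\le R+\sqrt{R^2+\gamma T\eta}.
\]
\end{lemma}

\begin{proof}
Let $z_t=x_t-x^*-M_t$, so that $z_{t+1}=z_t-\gamma\nabla Q(x_t)$. By convexity and (C),
\[
\ip{\nabla Q(x_t)}{z_t}\ge Q(x_t)-Q(x^*+M_t)\ge Q(x_t)-Q^*-\tfrac12\ip{M_t}{HM_t}.
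\]
Assumption (C) also gives $\|\nabla Q(x_t)\|^2\le2L(Q(x_t)-Q^*)$. Hence
\[
\|z_{t+1}\|^2\le\|z_t\|^2-\gamma(Q(x_t)-Q^*)+\gamma\ip{M_t}{HM_t}.
\]
Summing over $t$ and using Jensen's inequality gives the first claim. Summing also gives $\|z_t\|^2\le R^2+\gamma T\eta$, whence the second.
\end{proof}

We have $\E\eta\le\gamma^2T\sigma^2L$. With $\gamma=2R^2/(\delta T)$, a single correct worker therefore solves the convex problem in $\lceil8K(1+\mu)\rceil$ rounds, in every dimension.

\section{The Cancellation Attack}\label{sec:attack}

Fix a differentiable function $h:\R\to\R$. For a $d\times f$ matrix $U$ with orthonormal columns $u_1,\dots,u_f$, let
\[
Q_U(x)=\sum_{l=1}^fh(\ip{u_l}{x}).
\]
Each hidden direction $u_l$ will be attacked by one worker $j_l$. For a measurable $\varphi:\R\to[0,\infty)$, define
\[
\varphi_n=\inf\Big\{\frac1n\sum_{i=1}^n\varphi(t_i)\ :\ t_1+\dots+t_n=0\Big\}.
\]
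If $\varphi$ is convex, then $\varphi_n=\varphi(0)$. If $\varphi$ is the indicator of $(-\infty,0]$, then $\varphi_n=1/n$.

\begin{proposition}\label{prop:attack}
Let $1\le f<n$ and $g\ge\sigma$. Assume that $|h'|\le g/\sqrt f$, that the noise is $\mathcal N(0,\sigma^2I)$, and that
\begin{equation}\label{eq:range}
d\ge Cf^6n^3(g/\sigma)^4,\qquad 1\le T\le c\,\frac{\sigma^2}{g^2}\cdot\frac fn\sqrt{\frac d{n\log n}} .
\end{equation}
Draw $U$ uniformly, and draw workers $j_1,\dots,j_f$ independently and uniformly. These workers have an attack on $Q_U$ such that, for every protocol using $T$ rounds, every $l$ and every $\varphi$,
\[
\E\,\varphi(\ip{u_l}{\hat x})\ge0.9\,\varphi_n .
\]
In particular, if $h$ is convex with minimum $0$, then $\E Q_U(\hat x)\ge0.9\,Q_U(0)$.
\end{proposition}

It is not enough to show that the answers look like pure noise. The answers given to fault-free SGD also look like noise, and SGD makes progress. The server can even use $h'$ as a non-linear gate, and so compute with quantities that it never sees. We must control the correlation between the output and $U$.

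We first define an \emph{ideal execution}, which involves no matrix $U$ and in which the cancellation is exact. We then show that the Byzantine workers can make the real execution follow it.

Dividing the answers by $\sigma$, we assume $\sigma=1$. Let $N=nT$ and $\tau=200\,nNg^2/(fd)$. For $c$ small and $C$ large, \eqref{eq:range} gives
\begin{equation}\label{eq:sizes}
\frac{Ng^2}f\le c\sqrt{\frac d{n\log n}},\qquad \tau\le200c\sqrt{\frac n{d\log n}},\qquad f\tau\le\frac12,\qquad 3N+f\le\frac d{10}.
\end{equation}

\paragraph{The ideal execution.}
Let $E$ be the span of the points queried and the answers received so far, and let $D=d-\dim E$. For each direction $l$ and each worker $i$, we maintain a vector $p_l^i\in E$, initially zero. It stands for the projection of $u_l$ on $E$ in the execution where $j_l=i$.

A query $(w,x)$ is handled in two steps. The \emph{query step} adds $x$ to $E$, and is skipped if $x\in E$. The \emph{answer step} adds the answer to $E$. The output $\hat x$ gets a final query step, so there are at most $3N$ steps. Each step runs as follows, all draws being independent.
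\begin{enumerate}
\item In a query step, set all $a_l^i=0$. In an answer step, set
\[
a_l^i=h'(\ip{p_l^i}x)\quad(i\ne w),\qquad a_l^w=-\sum_{i\ne w}a_l^i .
\]
\item For each $l$, draw a centered Gaussian vector $(\zeta_l^1,\dots,\zeta_l^n)$ with variances $1$ and covariances $-1/(n-1)$. Its coordinates sum to zero. Set $z_l^i=a_l^i+\zeta_l^i$. Draw $r>0$ with $r^2\sim\chi^2_{D-f}$.
\item In a query step, let $e$ be the normalized projection of $x$ on $E^\perp$. In an answer step, draw $e$ uniformly on the unit sphere of $E^\perp$, and draw $v\in E$ with
\[
v\sim\mathcal N\Big(\sum_lm_l^{j_l},\,I_E\Big),\qquad\text{where } m_l^i=a_l^ip_l^i\ \ (i\ne w),\quad m_l^w=0.
\]
The server receives $v+re$.
\item Add $(z_l^i/r)\,e$ to each $p_l^i$, and add $e$ to $E$. If some $\|p_l^i\|^2$ now exceeds $\tau$, the execution \emph{aborts}.
\end{enumerate}
The \emph{history} consists of the coins of the server, the indices $j_l$, and the variables $(z_l^i),r,v,e$ of each step. An aborting step is recorded only by a special symbol, which ends the history. Given the past, whether a step aborts depends only on $(z_l^i)$ and $r$.

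Two properties matter. First, $\sum_ip_l^i=0$ at all times. Second, the index $j_l$ influences the execution only through the term $m_l^{j_l}$ in the mean of $v$.

Fix $l$ and $\varphi$. Let $X^i=\min\{\varphi(\ip{p_l^i}{\hat x}),\,n\varphi_n\}$ at the end of the execution, and $X^i=0$ if it aborts. Let $X=X^{j_l}$.

\begin{lemma}\label{lem:ideal}
In the ideal execution, $\E X\ge0.98\,\varphi_n$.
\end{lemma}

\begin{proof}
Condition on the indices $j_{l'}$ with $l'\ne l$. Let $\PP_i$ be the law of the rest of the history when $j_l=i$. Let $\PP_0$ be its law when the term $m_l^{j_l}$ is deleted from the mean of $v$.

We first bound the probability of aborting under $\PP_0$. Since $D-f\ge0.9d$, all steps have $r^2\ge d/2$, except with probability $de^{-\Omega(d)}$. Worker $i$ is queried at most $T$ times, so for each direction $l'$,
\[
\sum_{\text{steps}}(a_{l'}^i)^2\le\big(T(n-1)+T(n-1)^2\big)\frac{g^2}f\le\frac{nNg^2}f .
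\]
The sum of the $(\zeta_{l'}^i)^2$ is dominated by a $\chi^2_{3N}$ variable. It exceeds $40N$ with probability at most $2^{3N/2}e^{-10N}\le e^{-8n}$. There are at most $n^2$ pairs $(l',i)$, and $N\le nNg^2/f$. So, with probability at least $0.999$, all the vectors satisfy
\[
\|p_{l'}^i\|^2\le\frac2d\,(2+80)\,\frac{nNg^2}f<\tau
\]
throughout, and there is no abort.

On histories that do not abort, the density of $\PP_i$ with respect to $\PP_0$ is
\[
\exp\Big(\sum\ip{m_l^i}{\xi}-\frac12\sum\|m_l^i\|^2\Big),\qquad \xi=v-\sum_{l'\ne l}m_{l'}^{j_{l'}},
\]
where the sums run over the answer steps. Under $\PP_0$, given the past, $\xi$ is a standard Gaussian vector of $E$ and $m_l^i$ is fixed. By~\eqref{eq:sizes}, we always have
\[
\sum\|m_l^i\|^2\le N\,\frac{g^2}f\,\tau\le\frac{200c^2}{\log n}.
\]
The martingale $\sum\ip{m_l^i}\xi$ is therefore sub-Gaussian with this variance. For $c$ small, the exponent is below $-0.01$ with probability at most $10^{-3}/n$.

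Let $\mathcal G$ be the event that there is no abort and all $n$ densities are at least $0.99$. Then $\PP_0(\mathcal G)\ge0.998$. On $\mathcal G$, the numbers $\ip{p_l^i}{\hat x}$ sum to zero, so $\frac1n\sum_iX^i\ge\varphi_n$. This inequality holds also when some $X^i$ equals the cap $n\varphi_n$. Hence
\[
\E X=\frac1n\sum_i\E_iX^i\ge0.99\,\E_0\Big[\mathbf 1_{\mathcal G}\,\frac1n\sum_iX^i\Big]\ge0.98\,\varphi_n.\qedhere
\]
\end{proof}

\paragraph{The attack.}
The Byzantine workers maintain $E$ and all the $p_l^i$ using items 1 and 4 above. Let $P$ be the matrix with columns $p_l^{j_l}$, and write $a=(a_l^{j_l})_l$ and $z=(z_l^{j_l})_l$. The attack keeps $P$ equal to the projection of $U$ on $E$. For this it suffices that $z=r\,U^\top e$ at each step. Let
\[
U_\perp=U-P,\qquad \Sigma=U_\perp^\top U_\perp=I-P^\top P .
\]
There are three cases.
\begin{itemize}
\item \emph{A correct worker answers.} Decompose its answer as $v+re$, with $v\in E$, $r>0$ and $e$ a unit vector of $E^\perp$. Set $z=r\,U^\top e$. Draw the other $z_l^i$ from their ideal conditional law given $z$.
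\item \emph{Query step.} The vector $e$ is given. Draw $r$ with $r^2\sim\chi^2_D$, set $z=r\,U^\top e$, and draw the other $z_l^i$ in the same way.
\item \emph{A Byzantine worker answers.} Draw $(z_l^i)$, $r$ and $v$ from their ideal law. Unless the step aborts, let $\beta=z/r$ and send $v+re$, where
\[
e=U_\perp\Sigma^{-1}\beta+\sqrt{1-\ip\beta{\Sigma^{-1}\beta}}\;e'
\]
and $e'$ is a uniform unit vector orthogonal to $E$ and to the columns of $U$.
\end{itemize}
In the last case, $P^\top P+\beta\beta^\top$ has trace at most $f\tau\le1/2$. Thus $\beta\beta^\top\prec\Sigma$, and the square root is defined. The vector $e$ is a unit vector of $E^\perp$ with $U^\top e=\beta$, as required. After an abort, the Byzantine workers behave correctly.

\begin{lemma}\label{lem:real}
The Kullback--Leibler divergence of the real history from the ideal one is at most $10^{-3}/n$.
\end{lemma}

\begin{proof}
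We claim that, given a real history without abort, the law of $U$ is invariant under the orthogonal maps that fix $E$ pointwise. This is true at the start. Each answer step commutes with these maps: they act on $(U,e)$ and leave $v$, $r$ and $(z_l^i)$ unchanged. So $e$ is uniform on the unit sphere of $E^\perp$ and independent of these variables, as in the ideal execution. Given $e$, invariance persists under the maps that also fix $e$. In a query step, the new variables depend on $U$ only through $U^\top e$, so invariance persists as well. This proves the claim.

We now use the chain rule and compare one step of each execution after a common history. Replacing an aborting step by a symbol cannot increase the divergence. A Byzantine answer contributes zero.

Consider a correct answer. Since $x\in E$, we have $\nabla Q_U(x)=Ua$, with $\|a\|\le g$. The answer is $Ua+Z$, with $Z$ standard Gaussian. In both executions, $v\sim\mathcal N(Pa,I_E)$ independently of the rest, and the other $z_l^i$ have the same law given $z$. Only $(z,r)$ differs. Projecting the answer on the columns of $U_\perp$, and on their orthogonal complement in $E^\perp$, gives
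\[
\begin{array}{lll}
\text{real:}& z\sim\mathcal N(\Sigma a,\Sigma),& r^2=Y+\lambda,\quad\lambda=\ip z{\Sigma^{-1}z},\\[2pt]
\text{ideal:}& z\sim\mathcal N(a,I),& r^2=Y,
\end{array}
\]
where $Y\sim\chi^2_k$ is independent of $z$, and $k=D-f$. A query step obeys the same formulas with $a=0$. Indeed, by the claim, the law of $(z,r)$ is unchanged if $e$ is drawn uniformly, and $re$ is then a standard Gaussian vector of $E^\perp$.

The eigenvalues $\alpha_s$ of $P^\top P$ sum to at most $f\tau\le1/2$. The divergence for $z$ is therefore
\[
\frac12\|P^\top Pa\|^2+\frac12\sum_s\big(-\alpha_s-\log(1-\alpha_s)\big)\le\frac{g^2+1}2(f\tau)^2\le g^2f^2\tau^2 .
\]
Given $z$, the divergence for $r^2$ is
\[
\frac\lambda2-\frac{k-2}2\,\E\log\Big(1+\frac\lambda Y\Big)\le\frac{\lambda^2}{4(k-4)} .
\]
Here we used $\log(1+t)\ge t-t^2/2$, $\E Y^{-1}=\frac1{k-2}$ and $\E Y^{-2}=\frac1{(k-2)(k-4)}$. Since $\lambda$ is the squared norm of a $\mathcal N(\Sigma^{1/2}a,I_f)$ vector, $\E\lambda^2=O((f+g^2)^2)$.

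Summing over the steps and using~\eqref{eq:sizes}, the total divergence is
\[
O\Big(Ng^2f^2\tau^2+\frac{N(f+g^2)^2}d\Big)=O\Big(f^3g^2\sqrt{\frac nd}\Big).
\]
This is at most $10^{-3}/n$ when $d\ge Cf^6n^3g^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attack}]
If the real execution does not abort, then $\hat x\in E$ at the end, and $\ip{u_l}{\hat x}=\ip{p_l^{j_l}}{\hat x}$. So $\varphi(\ip{u_l}{\hat x})\ge X$ in all cases. For two densities, $\int(\sqrt p-\sqrt q)^2$ is at most their Kullback--Leibler divergence. Since $0\le X\le n\varphi_n$, the triangle inequality in $L^2$ and Lemmas~\ref{lem:ideal} and~\ref{lem:real} give
\[
\sqrt{\E_{\rm real}X}\ge\sqrt{\E_{\rm ideal}X}-\sqrt{n\varphi_n\cdot10^{-3}/n}\ge0.95\sqrt{\varphi_n}.\qedhere
\]
\end{proof}

The condition $g\ge\sigma$ can be removed by using an estimator that is informative only with small probability, as in~\cite{arjevani}.

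\begin{corollary}\label{cor:small}
Let $0<g<\sigma$ and $d\ge Cf^6n^3\log^3n$. There is a noise satisfying {\rm(N)} with $b=\sigma^2/g$ for which the conclusion of Proposition~\ref{prop:attack} holds with $0.8$ in place of $0.9$, in the same range of $T$ (with a smaller $c$).
\end{corollary}

\begin{proof}
If $6g^2\ge\sigma^2$, use Gaussian noise of variance $\sigma^2/6$. Otherwise let $p=6g^2/\sigma^2$. A correct worker tosses a coin. It answers $(\nabla Q_U(x)+gZ)/p$ with probability $p$, where $Z$ is standard Gaussian, and $0$ otherwise.

To check (N), let $t=g\|v\|/p\le1$ and $s=\ip v{\nabla Q_U(x)}/p+t^2/2$. Then $|s|\le1.5t$ and $e^s-1\le s+s^2$. Hence
\[
\log\E e^{\ip vW}\le p(e^s-1)-\ip v{\nabla Q_U(x)}\le p(t^2/2+s^2)\le3pt^2=\sigma^2\|v\|^2/2 .
\]
So (N) holds for every $b\ge g/p=\sigma^2/(6g)$.

Let $T'$ be the largest number of rounds allowed by Proposition~\ref{prop:attack} at noise level $g$. The hypotheses give $T'\ge2epT$ and $T'\ge\log_2(10n)$. The Byzantine workers also toss coins. They run the attack on the informative queries only, with answers scaled by $1/p$. Toss $T$ coins per worker in advance. By Chernoff's bound, no worker gets more than $T'$ informative queries, except with probability $n2^{-T'}\le0.1$. Given such coins, the protocol is a protocol using $T'$ rounds with Gaussian noise of level $g$. Proposition~\ref{prop:attack} applies to it, and $0.9^2>0.8$.
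\end{proof}

\section{The Audit Protocol}\label{sec:audit}

By Lemma~\ref{lem:sgd}, each correct worker $i$ can produce a good candidate $y_i$ alone. The difficulty is that the server cannot evaluate $Q(y_i)$, and that bad candidates may be no farther from the good ones than these are from each other.

Let $x$ be the average of the candidates, and define the \emph{score} of worker $i$ by
\[
s_i=\ip{\nabla Q(x)}{y_i-x}.
\]
The scores sum to zero. If $x$ is bad, convexity makes the score of every correct worker at most about $-\delta$. The Byzantine scores must then be about $n\delta/f$ on average. The server only has to estimate these $n$ numbers, and not the $d$ coordinates of the gradient. Candidates built in $T_1$ rounds have squared norm proportional to $d/T_1$. Estimating the scores thus takes a number of rounds proportional to $d/T_1$, and the two phases balance at $\sqrt d$.

\begin{proposition}\label{prop:audit}
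If $d\ge n>2f\ge2$, the convex problem is solved in
\[
\widetilde O\Big(\mu\,\frac fn\sqrt{\frac d{n-2f}}+(K+f)(1+\mu)+\frac{fb^2}{\sigma^2}\Big)\quad\text{rounds.}
\]
\end{proposition}

We may assume that exactly $f$ workers are Byzantine. We need two standard tools. The first is the SMEA rule of~\cite{smea}. Given $z_1,\dots,z_n$, it returns the mean of the $n-f$ vectors whose empirical covariance has the smallest norm.

\begin{lemma}\label{lem:smea}
Suppose that the correct vectors have mean $\bar z$ and empirical covariance of norm $\lambda$. Then the output $\hat z$ satisfies $\|\hat z-\bar z\|^2\le\kappa\lambda$, where $\kappa=4f/(n-2f)$.
\end{lemma}

\begin{proof}
If a fraction $\alpha$ of a set has its mean at distance $t$ from the mean of the set, then the variance in that direction is at least $t^2\alpha/(1-\alpha)$. The selected set and the correct set both have covariance of norm at most $\lambda$, and share at least $n-2f$ vectors. So both means are within $\sqrt{\lambda f/(n-2f)}$ of the mean of the intersection.
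\end{proof}

A \emph{noise sum of length $m$} is a vector $\sum_{t=1}^m\lambda_tW_t$, where the $|\lambda_t|\le1$ are fixed and the $W_t$ are the noises of $m$ successive correct answers.

\begin{lemma}\label{lem:conc}
Let $\Lambda\ge1$ and $m\ge2\Lambda b^2/\sigma^2$. All noise sums below have length $m$.
\begin{itemize}
\item[(a)] For a noise sum $X$ and a fixed $B\succeq0$, we have $\ip X{BX}\le2m\sigma^2\Lambda\tr B$, except with probability $2de^{-\Lambda}$.
\item[(b)] For at most $n$ independent noise sums $X_j$ and a fixed $d\times q$ matrix $A$ with $q\le d$, we have $\|\sum_jA^\top X_jX_j^\top A\|\le6m\sigma^2\Lambda^2(n+q)\|A\|^2$, except with probability $3nde^{-\Lambda}$.
\end{itemize}
\end{lemma}

\begin{proof}
For a unit vector $v$, use (N) and Chernoff's bound with parameter $\sqrt{2\Lambda/m}/\sigma\le1/b$. This gives $\ip vX^2\le2m\sigma^2\Lambda$, except with probability $2e^{-\Lambda}$. Applying it to the eigenvectors of $B$ proves (a).

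By (a), every term in (b) has norm at most $\beta=2m\sigma^2\Lambda q\|A\|^2$, except with probability $2nde^{-\Lambda}$. Replace larger terms by zero. The expectation of the sum then has norm at most $\alpha=nm\sigma^2\|A\|^2$. The matrix Chernoff inequality~\cite{tropp} states that such a sum of independent positive semidefinite matrices has norm at least $t$ with probability at most $q(e\alpha/t)^{t/\beta}$, for $t\ge e\alpha$. Take $t=2e\alpha+2\Lambda\beta$.
\end{proof}

\paragraph{The protocol.}
Let $\nu=1+\lfloor\log_2f\rfloor$, $\delta'=\delta/(64\nu)$ and $\Lambda=C\log\big(dK(1+\mu)(1+b/\sigma)\big)$. Set
\begin{gather*}
T_1=\Big\lceil\frac{\mu\sqrt{f\kappa d}}n+\frac{4LR^2}{\delta'}+\frac{16\Lambda LR^4\sigma^2}{\delta'^3}+\frac{2\Lambda b^2}{\sigma^2}\Big\rceil,\qquad\gamma=\frac{2R^2}{\delta'T_1},\\
\rho=3R\sqrt n+\gamma\sigma\Lambda\sqrt{12T_1d},\qquad
m=\Big\lceil C\kappa\Big(\frac{\rho\sigma\Lambda\nu}{n\delta}\Big)^2+\frac{2\Lambda b^2}{\sigma^2}\Big\rceil,\qquad
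\theta_k=\frac{n\delta}{32k\nu}.
\end{gather*}
\begin{enumerate}
\item \emph{Candidates.} For each worker $i$, run $T_1$ steps of SGD with rate $\gamma$, using only the answers of $i$. Let $y_i$ be the average iterate.
\item \emph{Filter.} Start with weights $\omega_i=1$. While $\|\sum_i\omega_iy_iy_i^\top\|>9\rho^2$, take a top unit eigenvector $v$. Multiply each positive $\omega_i$ by $1-\ip v{y_i}^2/\max_{j:\omega_j>0}\ip v{y_j}^2$. At the end, let $S=\{i:\omega_i\ge1/2\}$.
\item \emph{Audit.} Let $x$ be the average of the $y_i$, $i\in S$, and let $A$ have columns $y_i-x$, $i\in S$. For $k=1,2,4,\dots,2^{\nu-1}$, run the following test. Each worker $j$ gives $km$ answers at $x$, with average $\bar V_j$. Apply Lemma~\ref{lem:smea} to the $n$ vectors $A^\top\bar V_j$, and call the result $\hat s$. If at least $3k/4$ indices have $\hat s_i>\theta_k/2$, remove them from $S$ and restart step 3. If no test removes anyone, output $x$.
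\end{enumerate}
If $S$ becomes empty, or if step 3 would exceed $6fm$ rounds in total, the protocol outputs $0$.

\begin{proof}[Proof of Proposition~\ref{prop:audit}]
We first assume that all the bounds of Lemma~\ref{lem:conc} used below hold.

\emph{(Candidates).} For a correct worker, Lemma~\ref{lem:conc}(a) gives $\ip{M_t}{HM_t}\le2\gamma^2T_1\sigma^2\Lambda L\le\delta'/2$ for all $t<T_1$. By Lemma~\ref{lem:sgd}, $Q(y_i)-Q^*\le\delta'$, and $y_i$ is within $3R$ of $\gamma$ times a noise sum of length $T_1$. These noise sums are independent. By Lemma~\ref{lem:conc}(b) with $A=I$, the matrix of the correct candidates has norm at most $\rho$.

\emph{(Filter).} Each iteration sets a weight to zero, so the loop ends. In each iteration, the correct workers contribute at most $\rho^2$ to $\sum_i\omega_i\ip v{y_i}^2$, and the Byzantine workers more than $8\rho^2$. The weight lost by each group is proportional to its contribution. So the correct workers lose at most $f/8$ in total, and at most $f/4$ of them are missing from $S$. The candidates in $S$ form a matrix of norm at most $\sqrt{18}\,\rho$. Removing columns and centering do not increase this norm, so $\|A\|\le5\rho$ throughout.

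\emph{(Accuracy of a test).} The vector of scores is $s=A^\top\nabla Q(x)$. Let $\bar z$ be the mean of the correct vectors $A^\top\bar V_j$. Their samples are drawn after $x$ and $A$ are fixed. Lemma~\ref{lem:conc}(a), applied to each column of $A$, gives the first bound below. Lemmas~\ref{lem:conc}(b) and~\ref{lem:smea} give the second:
\[
\|\bar z-s\|_\infty^2\le\frac{100\rho^2\sigma^2\Lambda}{nkm}\le\Big(\frac{\theta_k}8\Big)^2,\qquad
\|\hat s-\bar z\|^2\le\frac{600\kappa\rho^2\sigma^2\Lambda^2}{km}\le\frac k4\Big(\frac{\theta_k}8\Big)^2 .
\]
We used the choice of $m$ and $k/n\le\kappa$. Thus at most $k/4$ indices have $|\hat s_i-s_i|>\theta_k/4$. Call them \emph{misjudged}.

\emph{(Few correct workers are removed).} For a correct $i\in S$, convexity gives
\begin{equation}\label{eq:score}
s_i\le Q(y_i)-Q(x)\le\delta'-(Q(x)-Q^*).
\end{equation}
Since $k\le f<n/2$, we have $\delta'\le\theta_k/4$. So a correct worker is removed only if it is misjudged. A removal at scale $k$ therefore takes at most $k/4$ correct workers and at least $k/2$ Byzantine ones. Step 3 removes at most $f/2$ correct workers in all. At least $n-f-f/4-f/2>n/8$ correct workers stay in $S$.

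A pass that ends with a removal at scale $k$ uses fewer than $2km$ rounds. These passes use at most $4fm$ rounds together, and the last pass at most $2fm$. So the budget is respected.

\emph{(A bad average is rejected).} Suppose $Q(x)-Q^*>\delta/2$. By~\eqref{eq:score}, the correct scores are below $-\delta/4$. Since the scores sum to zero, the Byzantine scores sum to more than $n\delta/32$. Let $t_1\ge t_2\ge\dots$ be their positive parts, padded with zeros. Then
\[
\frac{n\delta}{32}<\sum_it_i\le\sum_{k=1,2,4,\dots,2^{\nu-1}}k\,t_k .
\]
So $t_k>\theta_k$ for one of these $k$. At that scale, at least $3k/4$ indices have $\hat s_i>\theta_k/2$, and $x$ is not output. The output therefore has excess cost at most $\delta/2$.

\emph{(Expected cost).} Until a concentration bound fails, there are at most $(f+1)\nu\le n^2$ tests. The probability that some bound fails is thus at most $10n^3dT_1e^{-\Lambda}$. In every execution $\|\hat x\|\le5\rho$, and $R\le\rho\le5R\Lambda\sqrt d$. By (C), the excess cost is always $O(K\delta\Lambda^2d)$. By the choice of $\Lambda$, failures contribute at most $\delta/2$ to its expectation.

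\emph{(Number of rounds).} The total is at most $T_1+6fm$. We have $\rho^2=\widetilde O(R^2(n+\mu d/T_1))$, whence
\[
fm=\widetilde O\Big(\frac{\mu f\kappa}n+\frac{\mu^2f\kappa d}{n^2T_1}+f+\frac{fb^2}{\sigma^2}\Big).
\]
The first term is at most $2\mu f$. The second is at most $\mu\sqrt{f\kappa d}/n=2\mu\frac fn\sqrt{d/(n-2f)}$. This gives the stated bound.
\end{proof}

SMEA searches over subsets. The CAF rule of~\cite{caf} runs in polynomial time and satisfies Lemma~\ref{lem:smea} with $\kappa=\frac{6f}{n-f}(1+\frac f{n-2f})^2$. For $f\le n/3$, it gives the same number of rounds. Besides adding vectors, the server then spends time $O(n^2d+\mathrm{poly}(n))$ on the filter and on each test.

\section{Complexity Analysis}\label{sec:tight}

We now put the two bounds together.

\begin{proposition}\label{prop:tight}
Let $1\le f\le n/3$ and $\delta\le LR^2/(4f)$. Assume that $\delta\ge\sigma R/4$ or $b\ge\sigma^2R/\delta$. If $d$ exceeds a fixed polynomial in $n$, $K$, $\mu$, $1/\mu$ and $b/\sigma$, the optimal number of rounds for the convex problem is
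\[
\widetilde\Theta\Big(\frac{\sigma^2R^2}{\delta^2}\cdot\frac fn\sqrt{\frac dn}\Big).
\]
\end{proposition}

\begin{proof}
For such $d$, the first term of Proposition~\ref{prop:audit} dominates. For the lower bound, let $g=4\delta/R$, $s=R/\sqrt f$ and
\begin{equation}\label{eq:h}
h(t)=\frac g{\sqrt f}\Big(\sqrt{s^2+(t-s)^2}-s\Big).
\end{equation}
Then $|h'|\le g/\sqrt f$ and $0\le h''\le g/R$. So $Q_U$ is convex and satisfies (C) with $H=(g/R)UU^\top$, whose trace is $4f\delta/R^2\le L$. Its minimum $0$ is attained at $s\sum_lu_l$, which has norm $R$.

Apply Proposition~\ref{prop:attack} if $g\ge\sigma$, and Corollary~\ref{cor:small} otherwise, with $\varphi=h$. Any protocol whose number of rounds is in the range~\eqref{eq:range} has
\[
\E Q_U(\hat x)\ge0.8\,f\,h(0)=0.8(\sqrt2-1)gR>\delta .
\]
This is an average over $U$ and the $j_l$. So it holds for some fixed cost function and some fixed set of at most $f$ workers.
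\end{proof}

In units of $\sigma^2R^2/\delta^2$, the answer is $\sqrt{d/n^3}$ for $f=O(1)$ and $\sqrt{d/n}$ for $f=\Theta(n)$.

For non-convex costs we ask, as in~\cite{krum}, for a point where the gradient is small. The exponent of $d$ is the same, and whether the dimension matters at all depends on the failure probability.

\begin{proposition}\label{prop:nonconvex}
Let $n>2f\ge2$ and $\varepsilon^2\le L\Delta/2$. Consider all costs satisfying {\rm(C)} and $Q(0)-\inf Q\le\Delta$, and all centered noises with covariance at most $\sigma^2I$. We require $\|\nabla Q(\hat x)\|\le\varepsilon$ with probability at least $1-q$. As $d\to\infty$ with the other parameters fixed, the optimal number of rounds is $O(1)$ if $q>f/n$, and $\Theta(\sqrt d)$ if $0<q<0.8/n$.
\end{proposition}

\begin{proof}
By (C), a step of SGD with a correct worker and $\gamma\le1/L$ decreases the cost by at least $\frac\gamma2\|\nabla Q(x_t)\|^2-\frac12\gamma^2\sigma^2L$ in expectation. So a uniformly chosen iterate $y$ among the first $T$ satisfies
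\[
\E\|\nabla Q(y)\|^2\le\frac{2\Delta}{\gamma T}+\gamma\sigma^2L .
\]
This can be made arbitrarily small with $T$ independent of $d$. Running SGD with one random worker and using Markov's inequality proves the first claim.

For general $q$, the same procedure yields $\|\nabla Q(y)\|\le\varepsilon/2$ with probability at least $1/4$. Produce $O(\log(2/q))$ candidates in this way, and test each of them as follows. Each worker provides two averages $\bar V,\bar V'$ of $m=\lceil C\sqrt d\,\sigma^2/\varepsilon^2\rceil$ answers at $y$. For a correct worker, $\ip{\bar V}{\bar V'}$ has mean $\|\nabla Q(y)\|^2$ and variance at most
\[
\frac{2\sigma^2\|\nabla Q(y)\|^2}m+\frac{d\sigma^4}{m^2}.
\]
By Chebyshev's inequality, comparing it with $\varepsilon^2/2$ distinguishes $\|\nabla Q(y)\|\le\varepsilon/2$ from $\|\nabla Q(y)\|>\varepsilon$ with probability at least $3/4$. Take the majority of $O(\log(n/q))$ repetitions for each worker, then the majority of the workers, and output an accepted candidate. This succeeds with probability at least $1-q$ and uses $O(\sqrt d)$ rounds.

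For the lower bound, use~\eqref{eq:h} with one hidden direction, $g=2\varepsilon$ and $R=2\varepsilon/L$. Then $\tr H=L$ and $Q_U(0)\le2\varepsilon^2/L\le\Delta$. Moreover $|h'(t)|\ge g/\sqrt2>\varepsilon$ for $t\le0$. Let $\varphi$ be the indicator of $(-\infty,0]$. By Proposition~\ref{prop:attack} or Corollary~\ref{cor:small}, one Byzantine worker makes every protocol in the range~\eqref{eq:range} fail with probability at least $0.8/n$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The closest complexity results are those of Alistarh, Allen-Zhu and Li~\cite{aal}. They solve convex problems in $\widetilde O\big(\frac{V^2R^2}{\delta^2}(\frac1n+\frac{f^2}{n^2})\big)$ rounds, plus a smoothness term, where $V$ bounds the norm of the noise. The bounds of~\cite{khj,shi,ruan} are also stated in terms of the total variance, which is $d\sigma^2$ here. Spectral rules~\cite{suxu,smea,caf} remove the dimension from part of the error, but keep a term proportional to $d/n$. In the lower bounds of~\cite{aal,yin}, the part due to Byzantine workers is one-dimensional. None of these results shows a dependence on $d$ that is absent without faults.

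Attacks that exploit the dimension are known for particular rules~\cite{bulyan,hidra}, and~\cite{khj} rules out protocols that ignore the identities of the workers. The conflict between privacy noise and Byzantine resilience is studied in~\cite{addup,smea}. Proposition~\ref{prop:attack} differs in that it applies to every protocol, on problems that one correct worker solves at a dimension-free rate. The quantity $\frac fn\sqrt{d/n}$ also appears as a detection threshold in robust mean testing~\cite{testing}. That result does not imply ours, since SGD makes progress far below the detection threshold.

Several ingredients are borrowed. Comparing executions with different faulty processes goes back to the lower bounds for consensus~\cite{flm}, and random rotations are standard in oracle complexity~\cite{ws}. The filter in Audit follows~\cite{dkk}. Scoring a proposal by its inner product with a gradient is used in Zeno++~\cite{zeno}, where that gradient comes from trusted data. The test in Proposition~\ref{prop:nonconvex} is a classical inner-product test~\cite{chenqin}. The zero-sum coupling of $n$ executions appears to be new.

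Several questions remain open. First, our lower bound needs $d$ of order at least $f^6n^3$, and for $\delta$ much smaller than $\sigma R$ it uses non-Gaussian noise. We expect that both restrictions can be weakened. Second, the dimension-free term of Audit does not decrease with $n$, and for non-convex costs we have determined only the dependence on $d$. Third, the lower bound depends on the workers having access to gradients only. If they could also estimate $Q(x)$ with uniformly bounded variance, the server could rank the candidates by median estimates, in a number of rounds independent of $d$. Cost values, which fault-free SGD never uses, are thus worth a factor of order $\sqrt d$ as soon as one worker may be Byzantine. It would be useful to know which weaker forms of feedback suffice.

\end{document}
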